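# NOISY VATT-EG: THE SHARP WINDOW FOR EXACT SELECTION BY VANISHING ANCHORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a convex problem, a slowly vanishing Tikhonov anchor selects the solution nearest to it. We prove the nonconvex counterpart without any nondegeneracy assumption, and we determine the schedules for which it holds. The setting is a semialgebraic or analytic zero-sum game, nonconvex in $x\in\mathbb R^n$ and concave in $y$. It includes ordinary nonconvex minimization. The method is vanishingly-anchored two-timescale extragradient (VATT-EG) with Gaussian noise. Suppose that the anchor weight $\varepsilon$ and the temperature $T$ at time $t$ satisfy

$$T\log t=o(\varepsilon),\qquad T\log t=\varepsilon^{1+o(1)},\qquad \varepsilon=t^{-b+o(1)}\ \text{ with }\ b<1/n .$$

Then, for almost every anchor: (i) the minimizing player's iterates converge almost surely; (ii) the limit is a local minimizer of the value function, and is locally the nearest one to the anchor; (iii) every such point is the limit with positive probability. The solution set may be a singular continuum, and saddles may be degenerate to any order. All three conditions are sharp, including the exponent $1/n$.

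## 1 INTRODUCTION

Consider the sequential game

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x):=\max_{y\in Y}f(x,y).$$

In overparameterized problems its solutions form continua, along which gradient methods feel no restoring force. The VATT-EG paper (Anonymous, n.d.) proposes to supply that force by an anchor whose weight tends to zero. Its aim is almost-sure convergence to exactly the right solutions.

That paper identifies calm local minimax points with stationary points satisfying $\nabla^2_{yy}f\preceq0$ and $\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^\dagger\nabla^2_{yx}f\succeq0$. The identification fails in both directions, as $x^3-y^2$ and $xy-x^2/2$ show at the origin. We therefore use none of its theorems. Its proposal, however, raises a question that Hessians cannot answer:

*Which points does a vanishing anchor select in a nonconvex problem, and for which schedules are they exactly the solutions locally nearest to it?*

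**The answer, for a concave follower.** Add noise of temperature $T$ to the leader's update, and measure time $t$ by the sum of the leader's stepsizes. Selection is exact when $T\log t$ lies below the anchor weight $\varepsilon$ by a factor that diverges more slowly than every power of $1/\varepsilon$. In addition, $\varepsilon$ must decay more slowly than $t^{-1/n}$. Outside this window we give explicit games on which selection fails.

**Why a window?** The anchored landscape $\Phi+\frac\varepsilon2|x-a|^2$ has two kinds of wells. Those at the wanted solutions have depth at least of order $\varepsilon$. We show that all others have depth $O(\varepsilon^{1+\theta})$, where $\theta>0$ depends on the game and can be arbitrarily small. For example, $-u^3+\frac\varepsilon2(u+1)^2$ has a well with depth of order $\varepsilon^{3/2}$ near its inflection point.

In time $t$, noise crosses barriers of height about $T\log t$, so this height must lie between the two scales. The exit from an unwanted well can also be a channel of width $T$. Finding it takes time about $T^{-n}$, which explains the third condition.

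### CONTRIBUTIONS

- **Exact selection.** We prove a nonconvex form of the Browder–Halpern selection theorem (Theorem 5.5). It requires no isolation, calmness, strict-saddle property or constraint qualification.
- **Sharpness.** Among schedules with well-defined exponents, the window is necessary and sufficient, apart from the boundary case $b=1/n$ (Theorem 5.6).
- **Technique.** We prove a gap between the depths of wanted and unwanted wells. We combine it with hitting-time estimates that are independent of the curvature of the landscape.

## 2 RELATED WORK

*Anchoring.* Nearest-point selection for nonexpansive and monotone problems goes back to Browder (1967) and Halpern (1967). Cominetti et al. (2008) treat monotone flows, and Kassing et al. (2025) treat convex stochastic gradient descent. The nonconvex selection results that we know assume a regular solution set. Boursier et al. (2025) analyze small weight decay near a Morse–Bott manifold. The preprint arXiv:2612.44264 proves convergence of the corresponding slow flow at points with surjective Jacobian.

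*Nonconvex-concave games.* Xu et al. (2020) use a vanishing regularizer on $y$ to find approximately stationary points. Davis et al. (2021) show that perturbed subgradient methods converge only to local minimizers for generic Clarke regular semialgebraic functions. Our objective need not be generic.

*Local minimax points.* Jin et al. (2020) introduced this notion, and Chae et al. (2023) asked for a first-order method that converges only to such points. Hu and Simchi-Levi (2026) handle calm points with nonsingular Hessian. Chen et al. (2026) handle all local minimax points by a grid search, which attracts a neighborhood only at isolated stationary points. Both works allow a nonconcave follower, which we do not. Neither concerns what an anchor selects from a continuum.

*Annealing.* Comparing well depth with $T\log t$ is the principle behind the results of Hajek (1988) and Holley et al. (1989). Geman et al. (1990) combine annealing with a growing penalty. These results seek global optima and keep $T\log t$ bounded below, whereas here $T\log t\to0$. Wang and Zhu (2026) study selection by annealing in singular landscapes.

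Our diffusion estimates adapt the path method of Holley et al. and the potential-theoretic method of Bovier et al. (2004). The Girsanov comparison follows Dalalyan (2017). The example for the exponent $1/n$ is suggested by narrow escape through funnels (Holcman and Schuss, 2014).

## 3 PRELIMINARIES: ANCHORED SOLUTIONS AND TAME GEOMETRY

We allow a general selection criterion $g:\mathbb R^n\to\mathbb R$. An *anchor at $a$* is the choice $g(x)=\frac12|x-a|^2$. Write $h_\varepsilon:=\Phi+\varepsilon g$, and let $B_R$ be the open ball of radius $R$ about the origin.

**Definition 3.1** (Anchored solutions). *A point $x$ is an* anchored solution *if, for all $x'$ near $x$, we have $\Phi(x')\ge\Phi(x)$, and equality implies $g(x')\ge g(x)$. A* plateau *is a connected component of a fiber of the map $(\Phi,g)$. It is* selected *if all its points are anchored solutions.*

Thus anchored solutions are the local minimizers of $(\Phi,g)$ in lexicographic order. Plateaus account for ties, such as those caused by symmetry.

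Suppose that $x^\star$ is a local minimizer of $\Phi$ with a unique best response $y^\star$, and that $Y$ is compact. Best responses to nearby $x$ then tend to $y^\star$. Hence $(x^\star,y^\star)$ is a local minimax point in the sense of Jin et al.

Call $(f,g,Y)$ *tame* if it is definable in a polynomially bounded o-minimal structure whenever $x$ is restricted to a ball. This holds if $Y$ is compact and semialgebraic and $f,g$ are semialgebraic or real analytic. We use the following facts (van den Dries and Miller, 1996).

- **(T1)** A definable set has finitely many components, each definably path connected. In a definable family, lying in the same component is a definable relation.
- **(T2)** A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable arc in that set.
- **(T3)** A definable function of one variable is piecewise $C^1$, and is constant or strictly monotone on each piece. If it tends to zero as $\varepsilon\downarrow0$, it is $O(\varepsilon^\theta)$ for some $\theta>0$.
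- **(T4)** In a definable family of compact subsets of a fixed ball, any two points of a component are joined within it by a path of uniformly bounded length.

Fact (T4) follows from uniform parametrization (Pila and Wilkie, 2006): each member is a union of boundedly many images of cubes under maps with uniformly bounded derivatives.

## 4 ALGORITHM: NOISY VATT-EG

The method runs in stages $j=1,2,\dots$, with parameters constant within each stage. Stage $j$ has duration $t_j=2^j$ and consists of $t_j/\alpha_j\in\mathbb N$ iterations. With $y_0\in Y$ and independent $\xi_k\sim N(0,I_n)$, an iteration is

$$
\begin{aligned}
\hat x_k&=x_k-\alpha_j\big(\nabla_xf(x_k,y_k)+\varepsilon_j\nabla g(x_k)\big),\\
\hat y_k&=\Pi_Y\big(y_k+\eta_j(\nabla_yf(x_k,y_k)-\beta_jy_k)\big),\\
x_{k+1}&=x_k-\alpha_jF_k+\sqrt{2\alpha_jT_j}\,\xi_k,\qquad F_k:=\nabla_xf(\hat x_k,\hat y_k)+\varepsilon_j\nabla g(x_k),\\
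y_{k+1}&=\Pi_Y\big(y_k+\eta_j(\nabla_yf(\hat x_k,\hat y_k)-\beta_jy_k)\big).
\end{aligned}\tag{1}
$$

For $T_j=0$ and an anchor at the origin, this is projected VATT-EG with timescale ratio $\eta_j/\alpha_j$. Each step uses two gradients of $f$ and no function values.

**Assumption 4.1** (Game). *The set $Y$ is nonempty, compact and convex, and $f(x,\cdot)$ is concave. The data are tame, and $\nabla f$ and $\nabla g$ are Lipschitz. For some $c,C>0$, we have $\langle\nabla_xf(x,y),x\rangle\ge c|x|^2-C$ on $\mathbb R^n\times Y$.*

**Assumption 4.2** (Schedule). *All parameters lie in $(0,1]$, with $\eta_j\to0$ and $\varepsilon_j\downarrow0$. For some $A\ge2$ and $b\in[0,1)$, and all large $j$,*

$$\varepsilon_{j-1}\le A\varepsilon_j,\qquad \varepsilon_j=t_j^{-b+o(1)},\qquad \beta_j\le T_j,\qquad \alpha_j\le t_j^{-2}(\eta_j\beta_j)^7 .$$

Since $\log_2t_j=j$, the window reads

$$\textbf{(W1)}\ \ jT_j=o(\varepsilon_j),\qquad \textbf{(W2)}\ \ jT_j=\varepsilon_j^{1+o(1)},\qquad \textbf{(W3)}\ \ b<1/n .$$

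**Remarks.** (i) One schedule meeting all these conditions is

$$\varepsilon_j=t_j^{-1/(2n)},\qquad T_j=\beta_j=\varepsilon_j/j^2,\qquad \eta_j=1/j,\qquad \alpha_j=t_j^{-6}.$$

It depends only on $n$, and the leader's stepsize is of order $k^{-6/7}$. (ii) The growth condition keeps the iterates from escaping to infinity. Section 6 explains how to replace it by boundedness of the iterates.

## 5 MAIN RESULTS

We give four lemmas and then the two theorems. The proofs are in the appendices.

**The reference diffusion.** Let $y_\beta(x)$ maximize $f_\beta(x,y):=f(x,y)-\frac\beta2|y|^2$ over $Y$, and put

$$H_j(x):=f_{\beta_j}(x,y_{\beta_j}(x))+\varepsilon_jg(x).$$

Strong concavity makes $y_\beta$ Lipschitz with constant $C/\beta$. By Danskin's theorem, $\nabla H_j(x)=\nabla_xf(x,y_{\beta_j}(x))+\varepsilon_j\nabla g(x)$. Consequently, for large $j$,

$$|H_j-h_{\varepsilon_j}|\le CT_j,\qquad |\nabla H_j(x)|\le C(1+|x|),\qquad \operatorname{Lip}(\nabla H_j)\le C/\beta_j.\tag{2}$$

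Let $\mathbb Q$ be the law of the process that starts at $x_0$ and, during stage $j$, solves

$$dX_s=-\nabla H_j(X_s)\,ds+\sqrt{2T_j}\,dW_s.\tag{3}$$

Let $s_k$ be the sum of the leader's stepsizes before step $k$. Let $\mathbb P$ be the law of the interpolation of (1) given on $[s_k,s_{k+1}]$ by

$$X_s=x_k-(s-s_k)F_k+\sqrt{2T_j}\,(W_s-W_{s_k}).$$

**Lemma 5.1** (Reduction to the diffusion). *Under Assumptions 4.1–4.2, $\mathbb P$ and $\mathbb Q$ have the same null sets in $C([0,\infty),\mathbb R^n)$. Almost surely, the oscillation of $X$ on $[s_k,s_{k+1}]$ tends to zero, and boundedness of $(x_k)$ implies $\Phi(x_k)-f(x_k,y_k)\to0$.*

**Lemma 5.2** (Wanted wells are deep). *There are finitely many selected plateaus, and at least one. For an anchor at almost any $a$, every anchored solution is by itself a selected plateau.*

*The selected plateaus $P$ have disjoint compact neighborhoods $U_P$ such that the sets*

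$$O_j(P,\delta):=\{x\in U_P:\ h_{\varepsilon_j}(x)<h_{\varepsilon_j}(P)+\delta\varepsilon_j\}$$

*have the following properties.*

*(a) For every $r>0$ there is $\delta>0$ such that $O_j(P,\delta)$ lies within distance $r$ of $P$ for large $j$.*

*(b) For every $\delta>0$, we have $O_{j-1}(P,\delta)\subset O_j(P,2A\delta)$ for large $j$.*

Fix a finite set $Z$ consisting of one point from each selected plateau.

**Lemma 5.3** (All other wells are shallow). *For every $R$ there are $\theta,\Lambda>0$ and a closed ball $K\supset B_R$ with the following property. For all small $\varepsilon$, each $z\in\bar B_R$ is joined to $Z$ by a path in $K$, of length at most $\Lambda$, on which*

$$h_\varepsilon\le h_\varepsilon(z)+\varepsilon^{1+\theta}.$$

**Lemma 5.4** (Climbing and descending). *Let $H$ have a Lipschitz gradient, with $|\nabla H|\le G$ within distance $5$ of a closed ball $K$. Let $0<T\le1$ and $dX=-\nabla H(X)\,ds+\sqrt{2T}\,dW$.*

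*(a) Let $O\subset K$ be open and $x\in O$, and suppose that $H\ge H(x)+D$ on $\partial O$. Starting at $x$, the probability of leaving $O$ by time $t\ge1$ is at most*

$$C\big(t\,T^{-n-1}e^{-D/T}\big)^{1/2}.$$

*(b) Suppose that the closed $4T$-balls about the points of $Z$ are disjoint and lie in $B_R\subset K$. Suppose that each $z\in B_R$ is joined to $Z$ by a path in $K$ of length at most $\Lambda$ on which $H\le H(z)+D$. From any start in $B_R$, the expected time to leave $B_R$ or come within $4T$ of $Z$ is at most*

$$C\,T^{-n}e^{D/T}.$$

*The constants depend only on $n,K,G,\Lambda$.*

**Theorem 5.5** (Exact selection). *Suppose that Assumptions 4.1–4.2 and (W1)–(W3) hold. From every initialization, the iterates (1) satisfy the following.*

1. Only selected plateaus occur. *Almost surely, $\operatorname{dist}(x_k,P)\to0$ for some selected plateau $P$, and $\Phi(x_k)-f(x_k,y_k)\to0$.*
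2. All of them occur. *Each selected plateau is approached in this way with positive probability.*
3. Convergence to a point. *For an anchor at almost any $a$, the sequence $x_k$ converges almost surely, and its possible limits are exactly the finitely many anchored solutions. Whenever the limit has a unique best response, $(x_k,y_k)$ converges to a local minimax point.*

**Theorem 5.6** (The window is sharp). *Let the schedule satisfy Assumption 4.2. In each case below, there is a semialgebraic game with an anchor that satisfies Assumption 4.1 and has the stated behavior.*

1. Too hot. *If (W1) fails, then almost surely $x_k$ does not converge to the unique anchored solution.*
2. Too cold. *If $jT_j\le\varepsilon_j^{1+\theta}$ for some $\theta>0$ and all large $j$, then with positive probability no cluster point of $(x_k)$ is a local minimizer of $\Phi$.*
3. Too fast. *If (W1) and (W2) hold and $b>1/n$, then with positive probability $x_k$ converges to a point that is not a local minimizer of $\Phi$.*

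*In particular, suppose that $\log(jT_j)/\log\varepsilon_j$ has a limit in $[-\infty,\infty]$ and that $b\ne1/n$. Then the conclusions of Theorem 5.5 hold for all games satisfying Assumption 4.1 if and only if (W1)–(W3) hold.*

*If tameness is replaced by $C^\infty$ smoothness, no schedule satisfying Assumption 4.2 works for all games.*

**Proof idea.** By Lemmas 5.3 and 5.4(b), conditions (W2) and (W3) give each stage enough time to reach a selected plateau. By Lemmas 5.2 and 5.4(a), condition (W1) prevents the process from leaving it. The failure probabilities are summable, and Lemma 5.1 transfers the conclusion to the algorithm.

## 6 DISCUSSION AND EXTENSIONS

**Weight decay and bilevel problems.** For $Y=\{0\}$ and $g=\frac12|x|^2$, Theorem 5.5 says that vanishing weight decay leads to local minimizers of locally least norm, even at singular points of the solution set. For general $g$, it gives local solutions of the problem of minimizing $g$ over the local minimizers of a nonconvex loss.

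**Dropping the growth conditions.** Let $f$ be tame and concave in $y$, with a locally Lipschitz gradient, and let $g$ be an anchor. Replace $f$ by

$$\chi(x)f(x,y)+(|x|-R)_+^2,\tag{4}$$

where $\chi\ge0$ is a compactly supported semialgebraic $C^2$ function equal to $1$ on $B_R$. The new game satisfies Assumption 4.1. Its run agrees with the original run while the iterates and predictors stay in $B_R$.

Letting $R$ range over the integers gives the following, almost surely on the event that $(x_k)$ is bounded. Every cluster point is an anchored solution, and for almost every anchor the sequence converges.

**What is not proved.** We do not treat nonconcave followers or the boundary $b=1/n$. The theorems are asymptotic and give no efficient complexity bound. The noise is injected: ordinary minibatch noise has a temperature comparable to the stepsize, which Assumption 4.2 excludes.

## 7 EXAMPLES

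We report no numerical experiments. The following three games are analyzed in Appendix F and prove Theorem 5.6. Write $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$ and $u_\pm=\max(\pm u,0)$.

**A flat basin (too hot).** Take $Y=\{0\}$, $f=(|x|-1)_+^2$ and $a=0$. The unit ball consists of minimizers, and the only anchored solution is $0$.

**An inflection (too cold).** Take $Y=\{0\}$, $a=-e_1$ and $f=\varphi(u)+|v|^2$, where

$$\varphi'(u)=(u-1)\min(1,|u|^m)$$

and $m$ is a large integer. The only local minimizer is $e_1$, but the anchor creates a well near $u=0$.

**A horn (too fast).** Take $n\ge2$, $a=-e_1$ and $Y=\{(p,\lambda):|p|\le\lambda\le1\}$. On the unit ball let

$$f=\langle p,v\rangle-\lambda u_+^m-u_-^3,\qquad\text{so that}\qquad\Phi=(|v|-u_+^m)_+-u_-^3 .$$

Extend $f$ by (4). The anchor pulls the iterates toward the tip of the flat horn $\{u>0,\ |v|\le u^m\}$. The tip is not a local minimizer, and no energy barrier separates it from lower values. The exit is nevertheless too narrow to be found in time.

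## REFERENCES

Anonymous. VATT-EG: Vanishingly-anchored two-timescale extragradient. Manuscript, n.d.

E. Boursier, S. Pesme and R.-A. Dragomir. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. 2025.

A. Bovier, M. Eckhoff, V. Gayrard and M. Klein. Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.*, 2004.

F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.*, 1967.

J. Chae, K. Kim and D. Kim. Open problem: Is there a first-order method that only converges to local minimax optima? *COLT*, 2023.

Y. Chen, K. Cui, J. Kim and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations*, 2008.

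A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 2017.

D. Davis, D. Drusvyatskiy and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. Preprint, 2021.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

D. Geman, S. Geman, C. Graffigne and P. Dong. Boundary detection by constrained optimization. *IEEE TPAMI*, 1990.

D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.

B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.

B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.

D. Holcman and Z. Schuss. The narrow escape problem. *SIAM Review*, 2014.

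R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

S. Kassing, S. Weissmann and L. Döring. Controlling the flow: Stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434, 2025.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody*, 1976.

J. Pila and A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 2006.

Y. Wang and L. Zhu. Non-convex optimization in singular loss landscapes: Selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.

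Z. Xu, H. Zhang, Y. Xu and G. Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. arXiv:2006.02032, 2020.

## A REDUCTION TO THE DIFFUSION (PROOF OF LEMMA 5.1)

Given a continuous path, put $x_k=X_{s_k}$ and define $\hat x_k,\hat y_k,F_k,y_{k+1}$ by (1). These are nonanticipative functionals of the path. The estimates below hold under both $\mathbb P$ and $\mathbb Q$. We consider large $j$ and often drop this index.

**Step 1: Increments.** Both drifts have linear growth, uniformly in $j$. Since $\alpha_j,\varepsilon_j\to0$, Assumption 4.1 gives

$$\langle F_k,x_k\rangle\ge \tfrac c2|x_k|^2-C,\qquad \langle\nabla H_j(x),x\rangle\ge\tfrac c2|x|^2-C.$$

Expanding $|x|^{20}$ over one step, or using Itô's formula, yields $\sup_s\mathbb E|X_s|^{20}<\infty$. Hence $|\hat x_k-x_k|$ and the oscillation of $X$ over step $k$ have twentieth moments $O(\alpha^{10})$.

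Put $\omega=\alpha^{2/5}$. The probability that either quantity exceeds $\omega$ somewhere in stage $j$ is $O(t_j\alpha_j)=O(1/t_j)$. By Borel–Cantelli, almost surely both are eventually at most $\omega$.

**Step 2: Tracking.** Fix $k$. Write $y^*=y_\beta(x_k)$, $d=d_k=|y_k-y^*|$ and $w=|\hat y_k-y_k|$. The map $M=-\nabla_yf_\beta(x_k,\cdot)$ is $\beta$-strongly monotone and $L$-Lipschitz, with $L$ independent of $k$.

For $y'=\Pi_Y(y_k-\eta M(\hat y_k))$, the extragradient inequality (Korpelevich, 1976) is

$$|y'-y^*|^2\le d^2-(1-\eta^2L^2)w^2-2\eta\langle M(\hat y_k),\hat y_k-y^*\rangle .$$

The inner product is at least $\beta|\hat y_k-y^*|^2\ge\beta(d^2-2dw)$. In particular it is nonnegative, so $|y'-y^*|\le d$. For small $\eta$, therefore,

$$\big(|y'-y^*|+\eta\beta w\big)^2\le(1-2\eta\beta)d^2+6\eta\beta dw-\tfrac12w^2\le(1-\eta\beta)d^2 .$$

Nonexpansiveness of $\Pi_Y$ gives $|y_{k+1}-y'|\le\eta\beta w+C\omega$. Also, $y_\beta(x_k)$ moves by at most $C\omega/\beta$ per step. Thus $d_{k+1}\le(1-\eta\beta/2)d_k+C\omega/\beta$ within a stage. After $i$ steps of that stage,

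$$d_k\le C(1-\eta\beta/2)^i+\frac{C\omega}{\eta\beta^2}.\tag{5}$$

**Step 3: Equivalence.** We have $|\hat y_k-y^*|\le(1+\eta L)d_k$. By (2), the difference of the drifts, $e_s=\nabla H_j(X_s)-F_k$, satisfies $|e_s|\le C(d_k+\omega/\beta)$. Assumption 4.2 and (5) give

$$\int_{\text{stage }j}\frac{|e_s|^2}{T_j}\,ds\le C\Big(\frac{\alpha}{\eta\beta^2}+\frac{t_j\alpha^{4/5}}{\eta^2\beta^5}\Big)\le Ct_j^{-3/5}.$$

The integral over all stages is therefore finite almost surely under both laws.

By Girsanov's theorem, the laws are equivalent on each finite horizon. The density $d\mathbb P/d\mathbb Q$ is the stochastic exponential of a $\mathbb Q$-local martingale with total quadratic variation $\int|e_s|^2/(2T)\,ds<\infty$. It therefore has a positive limit $\mathbb Q$-almost surely, which gives $\mathbb Q\ll\mathbb P$ on the infinite horizon. Exchanging the laws gives $\mathbb P\ll\mathbb Q$.

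**Step 4: The follower's payoff.** Suppose that $(x_k)$ is bounded. By (5), the gap $\Phi(x_k)-f(x_k,y_k)$ tends to zero outside the first $\lceil j/(\eta\beta)\rceil$ steps of each stage. It remains to treat those steps.

Write $y_{k+1}=\Pi_Y(y_k+\eta(\nabla_yf_\beta(x_k,y_k)+r))$ and $\Delta=y_{k+1}-y_k$. Here $|r|\le C(w+\omega)$ and $|y_{k+1}-\hat y_k|\le\eta|r|$, so $|r|\le C(|\Delta|+\omega)$. The projection inequality gives

$$f_\beta(x_k,y_{k+1})-f_\beta(x_k,y_k)\ge(\eta^{-1}-C)|\Delta|^2-C\omega|\Delta|\ge-C\omega .$$

The leader moves by at most $\omega$ per step. Over these initial steps, the gap thus increases by at most $Cj\omega/(\eta\beta)+C\beta$. This tends to zero whenever $\beta_j\to0$.

The condition $\beta_j\to0$ is also what makes $f(x,y_{\beta_j}(x))\to\Phi(x)$ in the first paragraph of this step. The last assertion of the lemma is understood under this condition, which follows from (W1) and is used only in Theorem 5.5. ∎

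## B SELECTED PLATEAUS (PROOF OF LEMMA 5.2)

By the growth condition, $\Phi$ is coercive and increases strictly along rays outside some ball. Hence plateaus are compact, and the set $\mathcal S$ of anchored solutions is bounded and definable.

Along a definable arc in $\mathcal S$, every point is a local minimum of $\Phi$. By (T3), $\Phi$ is constant on the arc. The same argument then applies to $g$. By (T1), $(\Phi,g)$ takes finitely many values on $\mathcal S$, so there are finitely many selected plateaus. Minimizing $g$ over $\arg\min\Phi$ produces at least one.

**Generic anchors.** For a fixed nonempty compact set, almost every $a$ has a unique nearest point in it, by Rademacher's theorem applied to the distance function. Apply this to the countably many sets $\arg\min_B\Phi$, where $B$ is a closed ball with rational center and radius.

An anchored solution $x$ is a nearest point of $\arg\min_B\Phi$ for some such ball having $x$ in its interior. For almost every $a$, it is therefore isolated in its fiber of $(\Phi,g)$.

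**The wells.** Let $P$ be selected. By compactness and (T1), we can choose disjoint compact neighborhoods $U_P$ so that $(\Phi,g)$ is lexicographically larger on $U_P\setminus P$ than on $P$. Put

$$E_j(x)=\frac{\Phi(x)-\Phi(P)}{\varepsilon_j}+g(x)-g(P),$$

so that $O_j(P,\delta)=U_P\cap\{E_j<\delta\}$.

Suppose that $j_i\to\infty$, $\delta_i\to\delta$, and $x_i\in O_{j_i}(P,\delta_i)$ converges to $x$. The first term of $E_j$ is nonnegative and $g$ is bounded on $U_P$. Hence

$$\Phi(x)=\Phi(P),\qquad g(P)\le g(x)\le g(P)+\delta.\tag{6}$$

For $\delta=0$ this forces $x\in P$, which proves (a).

For (b), let $\rho=\varepsilon_{j-1}/\varepsilon_j\in[1,A]$. Then

$$E_j=\rho E_{j-1}+(\rho-1)\big(g(P)-g\big).$$

By (6), the last term is at most $o(1)$, uniformly on $O_{j-1}(P,\delta)$. ∎

## C THE GAP IN WELL DEPTHS (PROOF OF LEMMA 5.3)

Choose a closed ball $K\supset\bar B_R\cup Z$ such that $\Phi\ge\max_{\bar B_R}\Phi+1$ outside its interior. Let $D(\varepsilon)$ be the infimum of the numbers $D\ge0$ with this property: for every $z\in\bar B_R$, the component of $z$ in $K\cap\{h_\varepsilon\le h_\varepsilon(z)+D\}$ meets $Z$.

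By (T1), $D$ is definable. It suffices to prove that $D(\varepsilon)=o(\varepsilon)$. Fact (T3) then supplies $\theta$, and (T4) supplies $\Lambda$.

Suppose instead that $D(\varepsilon)>\kappa\varepsilon$ for some $\kappa>0$ and all small $\varepsilon$. By (T2), choose definably a point of $\bar B_R$ whose component $C_\varepsilon$, taken with $D=\kappa\varepsilon$, misses $Z$. Choose definably a minimizer $z_\varepsilon$ of $h_\varepsilon$ on $C_\varepsilon$.

For small $\varepsilon$, the set $C_\varepsilon$ lies in the interior of $K$, so $z_\varepsilon$ is a local minimizer of $h_\varepsilon$. Moreover:

$(*)$ Every connected subset of $K\cap\{h_\varepsilon\le h_\varepsilon(z_\varepsilon)+\kappa\varepsilon\}$ that contains $z_\varepsilon$ lies in $C_\varepsilon$.

**The well contains its own limit.** By (T3), the curve $s\mapsto z_s$ is continuous for small $s>0$ and has a limit $z_0$, with $\Phi(z_0)\le\max_{\bar B_R}\Phi$. The functions $\phi(s)=\Phi(z_s)$ and $\gamma(s)=g(z_s)$ are $C^1$ and monotone there.

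Local minimality of $z_s$ for $h_s$ gives $\phi'(s)=-s\gamma'(s)$. Therefore

$$|\phi(s)-\phi(0)|\le s\,|\gamma(s)-\gamma(0)|=o(s).$$

It follows that $h_\varepsilon$ varies by $o(\varepsilon)$ along the arc $\{z_s:0\le s\le\varepsilon\}$. By $(*)$, for small $\varepsilon$ the set $C_\varepsilon$ contains this arc and the whole plateau $P$ of $z_0$.

**The well contains a lower point.** Since $C_\varepsilon$ misses $Z$, the plateau $P$ is not selected. It contains a point $z'$ that is not an anchored solution. By (T2), there is an arc issuing from $z'$ on which $(\Phi,g)$ is lexicographically smaller than at $z'$. Shorten it so that $g\le g(z')+\kappa/2$ along it, and call its other endpoint $z''$.

This arc is independent of $\varepsilon$, and $\Phi\le\Phi(z')$ on it. By $(*)$, it lies in $C_\varepsilon$ for small $\varepsilon$. The lexicographic inequality at $z''$ gives $c'>0$ such that, for small $\varepsilon$,

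$$h_\varepsilon(z'')\le h_\varepsilon(z')-c'\varepsilon=h_\varepsilon(z_\varepsilon)-c'\varepsilon+o(\varepsilon).$$

This contradicts the choice of $z_\varepsilon$. ∎

## D CLIMBING AND DESCENDING (PROOF OF LEMMA 5.4)

Write

$$\mathcal L=T\Delta-\nabla H\cdot\nabla,\qquad d\mu=e^{-H/T}dx,\qquad \mathcal E(u)=T\int|\nabla u|^2d\mu.$$

The operator $\mathcal L$ is symmetric with respect to $\mu$, with Dirichlet form $\mathcal E$. On each ball of radius $5T$ centered in $K$, the density of $\mu$ varies by a bounded factor.

We use the local maximum principle (Gilbarg and Trudinger, 2001, Theorem 8.17) in the following form. If $u\ge0$ belongs to $W^{1,2}$ and satisfies $\mathcal Lu\ge-M$ weakly in $B(z,4T)$, for a constant $M\ge0$, then

$$\sup_{B(z,2T)}u\le C\Big(T^{-n}\int_{B(z,4T)}u^2dx\Big)^{1/2}+CTM.\tag{7}$$

Indeed, rescaling space by $T$ turns $T\mathcal L$ into the Laplacian plus a drift bounded by $G$.

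**(a)** The claim is trivial if $D<5GT$. Otherwise $\operatorname{dist}(x,\partial O)\ge5T$. Choose a smoothly bounded open set $O'\Subset O$ containing all points of $O$ at distance at least $T$ from $\partial O$. Let $\tau$ be its exit time.

The function $u(z)=\mathbb E_ze^{-\tau/t}$ solves $\mathcal Lu=u/t$ in $O'$, with boundary value $1$. It minimizes $\mathcal E(w)+t^{-1}\int w^2d\mu$ over functions on $O'$ with that boundary value. Compare it with

$$w=\min\big\{1,\ (2-\operatorname{dist}(\cdot,\partial O)/T)_+\big\}.$$

On the support of $w$ we have $H\ge H(x)+D-2GT$. Hence

$$\int_{O'}u^2d\mu\le Ct\,T^{-1}e^{-(H(x)+D)/T}.$$

By (7) with $M=0$, $u(x)^2\le Ct\,T^{-n-1}e^{-D/T}$. Finally, the probability that $\tau\le t$ is at most $e\,u(x)$.

**(b)** Let $\Omega$ be $B_R$ with the closed $4T$-balls about $Z$ removed, and let $\tau$ be its exit time. Fix $z\in B_R$ and write $B=B(z,4T)$. We first show that every $u\in W^{1,2}_0(\Omega)$, extended by zero, satisfies

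$$\int_Bu^2d\mu\le Ce^{D/T}\mathcal E(u).\tag{8}$$

Choose points $z=z_0,\dots,z_N\in Z$ on the given path with $|z_i-z_{i+1}|\le T$ and $N$ minimal. Then $N\le\Lambda/T+1$. Nonconsecutive points are more than $T$ apart, so the balls $B_i=B(z_i,5T)$ have bounded overlap.

Since $u=0$ on $B(z_N,4T)$, translating along the chain gives

$$\|u\|_{L^2(B)}\le T\sum_{i<N}\|\nabla u\|_{L^2(B_i)},\qquad\text{hence}\qquad \int_Bu^2dx\le CT\int_{\bigcup B_i}|\nabla u|^2dx .$$

On $\bigcup B_i$ we have $H\le H(z)+D+5GT$. This proves (8).

Now take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $B(z,T)$ and supported in $B(z,2T)$. The function

$$u(x)=\mathbb E_x\int_0^\tau\chi(X_s)\,ds$$

solves $\mathcal Lu=-\chi$ in $\Omega$ with zero boundary values. Thus

$$\mathcal E(u)=\int\chi u\,d\mu\le\mu(B)^{1/2}\|u\|_{L^2(B,\mu)}.$$

With (8), this gives $\|u\|_{L^2(B,\mu)}\le Ce^{D/T}\mu(B)^{1/2}$.

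Since $u\ge0$, its extension by zero satisfies $\mathcal Lu\ge-1$ weakly. By (7), $u\le Ce^{D/T}$ on $B(z,2T)$. The maximum principle extends this bound to $\Omega$. Cover $B_R$ by $CT^{-n}$ balls $B(z,T)$ and sum the bounds. ∎

## E ALMOST-SURE SELECTION (PROOF OF THEOREM 5.5)

We work under $\mathbb Q$. By Lemma 5.2(a), there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and large $j$, each $O_j(P,\delta)$ is relatively compact in the interior of $U_P$. It is then open, with $E_j=\delta$ on its boundary.

Fix $\delta\le\delta_0/(3A)$ and a ball $B_{R_0}$ containing all the $U_P$. Choose $R>R_0$ with $\min_{\partial B_R}\Phi\ge\max_{\bar B_{R_0}}\Phi+1$.

**Step 1: Climbs are rare.** Put $\ell_j=\varepsilon_j/T_j$, so that $\ell_j/j\to\infty$ by (W1). For fixed $\kappa>0$, the bound of Lemma 5.4(a) with $D=\kappa\varepsilon_j$ and $t=t_j$ is

$$C\big(t_j\,\varepsilon_j^{-n-1}\ell_j^{\,n+1}e^{-\kappa\ell_j}\big)^{1/2}.$$

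This is summable in $j$. By (2), replacing $H_j$ by $h_{\varepsilon_j}$ changes barrier heights by only $o(\varepsilon_j)$.

**Step 2: Descent is fast enough.** Start stage $j$ in $B_{R_0}$. By Lemma 5.3 and (2), Lemma 5.4(b) applies with $D=\varepsilon_j^{1+\theta}+CT_j$. Condition (W2) gives $D/T_j=o(j)$ and $T_j^{-n}=t_j^{bn+o(1)}$.

By Markov's inequality, the probability of neither leaving $B_R$ nor coming within $4T_j$ of $Z$ during the stage is at most $t_j^{bn-1+o(1)}$. This is summable by (W3). By Step 1, the probability of leaving $B_R$ is summable too.

Within $4T_j$ of the point $Z\cap P$, we have $E_j=O(T_j/\varepsilon_j)=o(1)$. By the strong Markov property and Step 1, the process then stays in $O_j(P,\delta)$ for the rest of the stage, except with summable probability.

**Step 3: Passing between stages.** By Lemma 5.2(b), a point of $O_{j-1}(P,\delta)$ lies in $O_j(P,2A\delta)$. Steps 1 and 2 thus give a summable sequence $p_j$ with two properties.

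- From any start in $B_{R_0}$, stage $j$ ends in some $O_j(P,\delta)$ with probability at least $1-p_j$.
- From any start in $O_{j-1}(P,\delta)$, all of stage $j$ is spent in $O_j(P,3A\delta)$ with probability at least $1-p_j$.

Let $\mathcal G_\delta$ be the event that, for some $P$, every sufficiently late stage $j$ is spent in $O_j(P,3A\delta)$. The neighborhoods $U_P$ are disjoint, so the two properties can be iterated with the same $P$. Using the moment bound of Appendix A at the start of stage $J$, we obtain

$$\mathbb Q(\mathcal G_\delta)\ge1-\frac C{R_0^2}-2\sum_{j\ge J}p_j .$$

Let $J\to\infty$ and then $R_0\to\infty$. This gives $\mathbb Q(\mathcal G_\delta)=1$.

**Step 4: Conclusion.** Let $\delta\downarrow0$ along a sequence. Lemma 5.2(a) gives $\operatorname{dist}(X_s,P)\to0$ for some selected $P$, almost surely. Since $\beta_j\le T_j\to0$, Lemma 5.1 now proves part 1.

Fix a selected $P$ and a large $J$. The diffusion has full support, so it ends stage $J$ in the nonempty open set $O_J(P,\delta)$ with positive probability. From there it stays in $U_P$ forever with probability at least $1-2\sum_{j>J}p_j>0$. Together with part 1 and Lemma 5.1, this proves part 2.

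Part 3 follows from Lemma 5.2. Every cluster point of $(y_k)$ is a best response to the limit of $(x_k)$, and the remark after Definition 3.1 applies. ∎

## F NECESSITY OF THE WINDOW (PROOF OF THEOREM 5.6)

By the equivalence of laws in Lemma 5.1, it suffices to study (3). Its generator in stage $j$ is denoted $\mathcal L_j$. Since the diffusion has full support, we may prove a positive-probability statement by starting a late stage $J$ in any chosen nonempty open set.

**Lemma F.1** (A moving barrier). *Let $\phi$ be Lipschitz, and $C^2$ on $\{\phi>0\}$, in a region containing the path up to a stopping time $\sigma$. Let $r_j>0$ be nonincreasing with $r_{j-1}\le Ar_j$, and let $\nu_j\in(0,1]$ satisfy*

$$\frac{\nu_jr_j}{jT_j}\to\infty,\qquad \frac{\nu_jt_j}{r_j}\to\infty.$$

*Suppose that in stage $j$, before $\sigma$, we have $\mathcal L_j\phi(X)\le-\nu_j$ whenever $r_j\le\phi(X)\le3Ar_j$. Start stage $J$ with $\phi(X)\le2Ar_J$. Then, with probability tending to one as $J\to\infty$, we have $\phi(X)<3Ar_j$ in every stage $j\ge J$, up to and including $\sigma$.*

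*Proof.* Let $M=\int\sqrt{2T_j}\,1_{\{\phi>0\}}\nabla\phi\cdot dW$, stopped at $\sigma$. Divide stage $j$ into intervals of length $r_j/\nu_j$, the last possibly shorter. There are at most $C(2A)^j$ of them.

By the exponential martingale inequality, $M$ oscillates by more than $r_j/4$ on a given interval with probability at most $Ce^{-c\nu_jr_j/T_j}$. Thus, except with summable probability,

$$|M_{s'}-M_s|\le\tfrac12r_j+\tfrac14\nu_j(s'-s)$$

for all $s<s'$ in the stage. On any time interval where $r_j\le\phi\le3Ar_j$, Itô's formula gives

$$\phi(X_{s'})-\phi(X_s)\le\tfrac12r_j-\tfrac34\nu_j(s'-s).$$

Starting at or below $2Ar_j$, the value therefore never reaches $3Ar_j$. It is at most $r_j$ at some time in the stage, and afterward stays at most $\frac32r_j\le2Ar_{j+1}$. Induction on $j$ finishes the proof. ∎

**(A) Too hot.** Use the flat basin. Suppose that $jT_j\ge c\,\varepsilon_j$ for infinitely many $j$. Each such stage contains $\lfloor t_j\varepsilon_j\rfloor=2^{(1-b+o(1))j}$ disjoint intervals of length $1/\varepsilon_j$.

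The first-coordinate noise increments on these intervals are independent centered Gaussians with variance at least $2c/j$. For a sufficiently small fixed $r\in(0,1)$, one of them exceeds $3r$ with probability tending to one.

If $|X|\le r$ throughout such an interval, however, (3) bounds its noise increment by $2r+r$. Hence $X_s\to0$ has probability zero.

**(B) Too cold.** Use the inflection, assuming $\theta\le1$ and choosing $m\theta>2$. For $0\le u\le1$, we have $\mathcal L_ju\le u^m-\varepsilon_j$. Lemma F.1 applies with

$$\phi=u,\qquad r_j=\varepsilon_j^{\theta/2},\qquad \nu_j=\varepsilon_j/2,\qquad\sigma=\infty.$$

With positive probability $\limsup u\le0$, whereas the only local minimizer has $u=1$.

**(C) Too fast.** Since $1/n<b<1$, we have $n\ge2$. Use the horn, and put

$$\zeta=|v|-u_+^m,\qquad \psi_i=(u^2+i|v|^2)^{1/2},\qquad q=(m-1)(n-1)-2,\qquad \rho_j=\varepsilon_j^{1/(m+1)}.$$

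Because $bn>1$, we can fix $m$ so large that $q>0$ and

$$1-b-\frac{bq}{m+1}<0.\tag{9}$$

For $u>0$, the regularized best response has $\lambda=|p|$. Its payoff is $\max_{0\le\lambda\le1}(\lambda\zeta-\beta_j\lambda^2)$. Hence, in $\{u>0\}$ near the origin,

$$\nabla H_j=\lambda\nabla\zeta+\varepsilon_j(x+e_1),\qquad \lambda=\min\{1,\zeta_+/(2\beta_j)\}.$$

A direct computation gives

$$\tfrac12\mathcal L_j\psi_i^2=T_j\big(1+i(n-1)\big)+\lambda\big((m-i)u^m-i\zeta\big)-\varepsilon_j(\psi_i^2+u).\tag{10}$$

By (W1), we can choose $r_j\downarrow0$ so slowly that $r_j\ge1/j$, $r_{j-1}\le Ar_j$ and $r_j^2\varepsilon_j/(jT_j)\to\infty$. Start stage $J$ in the nonempty open set

$$\{u>0,\quad \zeta<0,\quad \psi_{m-1}^2>r_J/2,\quad \psi_m^2<r_J\}.$$

Let $\sigma$ be the first time at which one of the following inequalities fails, where $j$ is the current stage:

$$\zeta<3A\varepsilon_j,\qquad \psi_m^2<3Ar_j,\qquad \psi_{m-1}>\rho_j.\tag{11}$$

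For large $J$, these inequalities force $|u|\ge\rho_j/2$. By continuity, $u>0$ before $\sigma$. They also give, uniformly before $\sigma$,

$$|x|=o(1),\qquad u^m\ge(m-1)\zeta,\qquad |v|\le2u^m=o(u).\tag{12}$$

*The first two inequalities persist.* Where $\zeta\ge\varepsilon_j$, we have $\lambda=1$ and $|v|\ge\varepsilon_j$. Therefore

$$\mathcal L_j\zeta\le-1+C\varepsilon_j+nT_j/\varepsilon_j\le-\tfrac12.$$

Where $\psi_m^2\ge r_j$, equation (10) and $\lambda\zeta\ge0$ give $\mathcal L_j\psi_m^2\le-\varepsilon_jr_j$.

Apply Lemma F.1 to $\zeta$ with radii $\varepsilon_j$ and speeds $1/2$. Apply it also to $\psi_m^2$ with radii $r_j$ and speeds $\varepsilon_jr_j$. The probability that either of the first two inequalities in (11) fails at $\sigma$ tends to zero as $J\to\infty$.

*The third inequality persists.* Write $\psi=\psi_{m-1}$ and $V=\psi^{-q}$. Then

$$\mathcal L_jV=-q\psi^{-q-2}\Big(\tfrac12\mathcal L_j\psi^2-T_j(q+2)|\nabla\psi|^2\Big).$$

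By (12), $|\nabla\psi|^2=1+o(1)$, and the term containing $\lambda$ in (10) is nonnegative for $i=m-1$. Since $q+2=(m-1)(n-1)$, we obtain

$$\mathcal L_jV\le q\psi^{-q-2}\big(2\varepsilon_j\psi-\tfrac12T_j\big)\le C\varepsilon_j(\varepsilon_j/T_j)^{q+1}=t_j^{-b+o(1)}.$$

The second inequality holds because the middle expression is positive only when $\psi>T_j/(4\varepsilon_j)$. The final equality uses (W2).

Initially $V\le CJ^{q/2}$. By Itô's formula, the expectation of $V$, stopped at $\sigma$ or at the end of stage $j$, is at most $t_j^{1-b+o(1)}$. The probability that the third inequality fails at $\sigma$ during stage $j$ is consequently at most

$$\rho_j^{\,q}\,t_j^{1-b+o(1)}=t_j^{\,1-b-bq/(m+1)+o(1)}.$$

This is summable by (9).

Thus $\sigma=\infty$ with probability tending to one as $J\to\infty$. On that event $X_s\to0$, by (11). The origin is not a local minimizer, since $\Phi(-s,0)=-s^3$ for small $s>0$.

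**(D) The equivalence.** If (W1) fails, use (A). If it holds, the limit of $\log(jT_j)/\log\varepsilon_j$ is at least $1$. When that limit exceeds $1$, use (B). When it equals $1$, condition (W2) holds. Then (C) applies for $b>1/n$, and Theorem 5.5 applies for $b<1/n$.

**(E) Smoothness does not suffice.** If (W1) fails, (A) applies unchanged to a $C^\infty$ version of the flat basin.

If (W1) holds, choose $r_j\downarrow0$ with $r_{j-1}\le Ar_j$ and $\varepsilon_jr_j/(jT_j)\to\infty$. In the inflection example, take $\varphi$ to be $C^\infty$, with the same sign pattern for $\varphi'$ and the same behavior at infinity. Make it so flat at $0$ that $|\varphi'|\le\varepsilon_j/2$ on $[0,3Ar_j]$ for all large $j$. Lemma F.1, with $\nu_j=\varepsilon_j/2$, again gives $\limsup u\le0$ with positive probability. ∎
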